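# Quantizer Codebooks for Bags of Features: Tight Bounds on Information Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—A quantizer trained to preserve the class information in one feature is often applied to a whole bag of features. This paper determines how large its codebook must be when the bag consists of $n$ features that are i.i.d. given one of $m$ equiprobable classes. For fixed $m$ and all sufficiently small $\varepsilon$, the worst-case number of codewords needed to lose at most $\varepsilon$ nats about the class is of order**

$$\varepsilon^{-(m-1)/2}\,\Lambda+\varepsilon^{-\lceil m/2\rceil/2}\,\Lambda^{\lfloor m/2\rfloor},\qquad \Lambda=1+\log n .$$

**The lower bound holds for every quantizer. The upper bound uses cells of unrestricted shape, built from the true class distributions. For $m\ge3$ and fixed small $\varepsilon$, we show that minimizing the single-feature information loss, as proposed by Lazebnik and Raginsky, instead needs order $n^{(m-2)/2}$ codewords in the worst case. On an example with uniform features and affine posteriors, that objective does worse than k-means for large bags. A reweighted Bregman objective attains the optimal order.**

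***Index Terms*—Information theory, quantization, bag of features, sufficient statistics, hypothesis testing, lower bounds.**

## I. Introduction

In bag-of-features classification [4], an image is cut into patches, each patch is replaced by a codeword index, and the class is inferred from the histogram of indices. Lazebnik and Raginsky [10] proposed to learn the codebook by minimizing the information that the index of a *single* patch loses about the class. Their motivation is sufficiency. If patches are i.i.d. given the class and the index is a sufficient statistic for one patch, then the histogram is sufficient for the whole bag.

A finite codebook is usually only approximately sufficient, and small losses accumulate over many patches. This raises two questions. How many codewords does a bag of $n$ patches need? And how close to that number does the single-patch objective come?

This paper answers both questions in the worst case, for a fixed number $m$ of equiprobable classes and conditionally i.i.d. features. The latter assumption is the Naive Bayes model of [10, Section IV-B]. At a fixed small loss, the best codebook needs order $(\log n)^{\lfloor m/2\rfloor}$ codewords. Thus two or three classes cost one logarithm, four or five cost two, and so on. For $m\ge3$, the single-patch objective needs order $n^{(m-2)/2}$ codewords, because it spends them on refining distinctions between classes that a large bag already separates.

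Section II reviews earlier bounds. Section III determines the optimal codebook size, and Section IV evaluates the single-patch objective against it. Section V derives a replacement objective, and Section VI lists limitations and open questions. The appendices contain the remaining proofs.

## II. Previous Work

Information loss was used as a clustering criterion by Dhillon et al. [5] and extended to Bregman divergences by Banerjee et al. [1]. The method of [10] adds a nearest-neighbor constraint so that unlabeled features can be encoded. Bateni et al. [2] give approximation algorithms for binary labels. All these objectives concern one feature. For that case, Kartowsky and Tal [8], building on Tal [13], showed that the worst-case loss of the best quantizer with $C$ codewords is of order $C^{-2/(m-1)}$. This is the case $n=1$ of our Theorem 1.

Quantization of many observations is classical in detection theory. The Bhattacharyya coefficient and related divergences have long served as design criteria [7], [12]. Tsitsiklis [14] studied error exponents for many sensors, and high-rate analyses appear in [6], [15]. These works fix the distributions. In contrast, we ask for a codebook size that suffices for all distributions, including those whose separation shrinks with $n$.

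The closest results are the reverse data processing inequalities of Bhatt et al. [3] and Pensia et al. [11], extended by Kazemi et al. [9]. For two classes, they show that keeping a constant fraction of a small mutual information or Hellinger distance can require a number of levels logarithmic in its inverse, and that this many suffice. The single logarithm in our case $m=2$ is their phenomenon, and we borrow their device of spreading information evenly over dyadic scales of the likelihood ratio. Larger alphabets are also treated in [3] and [11], through the fraction of single-feature information retained and through sample complexity, respectively. We bound the loss of the whole bag. For this quantity, two-class arguments force only one factor of $\log n$, while intersecting binary quantizers for all pairs costs $m(m-1)/2$ such factors. To our knowledge, the exponent $\lfloor m/2\rfloor$, the joint dependence on $n$ and $\varepsilon$, and the results of Section IV are new.

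## III. The Approach

Section III-A relates the loss of a bag to pairwise quantities for one feature and states the main theorem. Section III-B constructs the hard problems, and Section III-C constructs a matching quantizer.

### A. Background: Information Loss of a Bag

A *problem* consists of $m\ge2$ distributions $Q_1,\dots,Q_m$ on a Borel subset $\mathcal X$ of a Euclidean space of any dimension. They have densities $p_1,\dots,p_m$ with respect to a measure $\nu$. The label $Y$ is uniform on $\{1,\dots,m\}$. Given $Y=y$, the features $X^n=(X_1,\dots,X_n)$ are i.i.d. with law $Q_y$.

A quantizer with $C$ codewords is a measurable map $q:\mathcal X\to\{1,\dots,C\}$. Its cells $\mathcal R_k=q^{-1}(k)$ may be empty. With $K_i=q(X_i)$, its *bag loss* is

$$L_n(q)=I(X^n;Y)-I(K^n;Y)=I(X^n;Y\mid K^n).$$

The histogram of $K^n$ carries the same information about $Y$ as $K^n$. Write $P_x$ for the posterior of $Y$ given one feature $x$, and $\pi_k$ for the posterior given one index $k$. Then $L_1(q)=\mathbb E\,D(P_X\|\pi_K)$ is the population objective of [10].

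Logarithms are natural, and $\Lambda=1+\log n$. The letter $c$ denotes positive constants that may change from line to line and depend only on $m$, unless stated otherwise. The symbol $\asymp$ denotes equality up to such constants.

For classes $a\ne b$, define

$$\rho_{ab}=\int\sqrt{p_ap_b}\,d\nu,\qquad \rho_{ab}(q)=\sum_k\sqrt{Q_a(\mathcal R_k)Q_b(\mathcal R_k)}\ \ge\rho_{ab},$$

$$h_{ab}^2=1-\rho_{ab}+\frac1n,\qquad B_n(q)=\sum_{a<b}\frac{\rho_{ab}(q)-\rho_{ab}}{h_{ab}^2}. \tag{1}$$

Let $J_{ab}(q)$ be the single-feature loss of $q$ in the two-class problem $(Q_a,Q_b)$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Every quantizer satisfies*

$$L_n(q)\le\frac2m\sum_{a<b}\big(\rho_{ab}(q)^n-\rho_{ab}^n\big)\le3B_n(q).$$

**Lemma 2.** *Every quantizer satisfies $L_n(q)\le nL_1(q)$ and, for all $a\neq b$,*

$$L_1(q)\ge\frac2mJ_{ab}(q),\qquad L_n(q)\ge\frac nm\,\rho_{ab}^{2n}J_{ab}(q).$$

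We also use two elementary estimates. Let $\eta=p_a/(p_a+p_b)$, and let $\eta_k$ be its average over $\mathcal R_k$ under $Q_a+Q_b$. Pinsker's inequality gives

$$J_{ab}(q)\ge\int(\eta-\eta_{q(x)})^2(p_a+p_b)\,d\nu. \tag{2}$$

Next, put $r_y=\sqrt{p_y}$ and choose any real number $\lambda_k$ for each cell. The arithmetic-geometric mean inequality, applied in each cell, gives

$$\rho_{ab}(q)-\rho_{ab}\le\int\psi_{ab}\,d\nu,\qquad \psi_{ab}=\tfrac12\big(e^{-\lambda_{q(x)}}r_a^2+e^{\lambda_{q(x)}}r_b^2\big)-r_ar_b. \tag{3}$$

Where $r_a,r_b>0$, we have $\psi_{ab}=r_ar_b\big[\cosh\big(\log(r_a/r_b)-\lambda_{q(x)}\big)-1\big]$.

Let $C^*(n,\varepsilon)$ be the least $C$ such that every problem with $m$ classes has a quantizer with $C$ codewords and $L_n(q)\le\varepsilon$.

**Theorem 1.** *For each $m\ge2$ there is $\varepsilon_0>0$ such that, for all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

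$$C^*(n,\varepsilon)\asymp\max_{1\le g\le \lfloor m/2\rfloor}\varepsilon^{-(m-g)/2}\Lambda^g\asymp\varepsilon^{-(m-1)/2}\Lambda+\varepsilon^{-\lceil m/2\rceil/2}\Lambda^{\lfloor m/2\rfloor}. \tag{4}$$

The terms in the maximum form a geometric progression in $g$, which gives the second relation. The first follows from Propositions 1 and 2 below and Lemma 1, taking $M$ of order $\varepsilon^{-1/2}$ in Proposition 2.

### B. Forcing a Large Codebook

The idea is to divide the classes into groups whose members are hard to tell apart. Within each group, the evidence is spread evenly over about $\log n$ scales. Different groups may put very different masses on the same region, so we can arrange for every *combination* of scales to matter equally to all groups. A codeword fits only a bounded number of combinations.

**Proposition 1.** *For every $n$ and every integer $1\le g\le m/2$, there is a problem in $\mathbb R^{m-g}$ on which every quantizer with $C$ codewords satisfies*

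$$L_n(q)\ge c\min\{1,(\Lambda^g/C)^{2/(m-g)}\}.$$

*Proof.* Split the classes into $g$ groups of size at least two, and choose a reference class in each group. Number the other classes $i=1,\dots,d$, where $d=m-g$, and let $G(i)$ be the group of class $i$. Put $S=1+\lfloor\log_4n\rfloor\asymp\Lambda$.

The feature space consists of $S^g$ disjoint translates of $[-\frac12,\frac12]^d$, indexed by $j\in\{1,\dots,S\}^g$, together with one extra point. Write $(j,u)$ for a point of the $j$th cube. The reference class of group $G$, and the class $i$, have the respective densities

$$f_G(j)=\frac{4^{j_G}}{8nS^g},\qquad f_{G(i)}(j)\big(1+2^{-j_{G(i)}}u_i\big).$$

Within a group, all classes give the cubes the same total mass, which is at most $4^S/(6n)<1$. The remaining mass goes to the extra point.

Fix $i$, and let $a$ be the reference class of its group. The function $z=p_i/p_a-1$ takes values in $[-\frac14,\frac14]$, and $\int z^2dQ_a=1/(96n)$. Hence $1-\rho_{ai}\le\frac12\int z^2dQ_a=1/(192n)$, and $\rho_{ai}^{2n}\ge\frac12$.

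In (2) we have $\eta=1/(2+z)$, whose derivative in $z$ has absolute value at least $1/6$. Each cell average can be written as $\eta_k=1/(2+t_{k,i})$ with $|t_{k,i}|\le\frac14$. Thus $J_{ai}(q)\ge\frac1{36}\int(z-t_{q(x),i})^2dQ_a$. Apply Lemma 2 and average over $i$ to obtain

$$L_n(q)\ge\frac c{S^g}\sum_j\int\sum_{i=1}^d\big(u_i-2^{j_{G(i)}}t_{q(j,u),i}\big)^2\,du. \tag{5}$$

Now restrict $u$ to $[\frac14,\frac12]^d$. The restricted cubes have total volume $4^{-d}S^g$. For $0<\delta\le\frac18$, say that codeword $k$ *serves* a restricted point $(j,u)$ if

$$|u_i-2^{j_{G(i)}}t_{k,i}|\le\delta\quad\text{for all }i.$$

This forces $2^{j_{G(i)}}t_{k,i}\in[\frac18,\frac58]$. Every group contains some class $i$, so each coordinate of $j$ has at most three possible values. A codeword therefore serves points in at most $3^g$ cubes, and a volume of at most $(2\delta)^d$ in each.

Choose

$$\delta=\tfrac18\min\Big\{1,\Big(\frac{S^g}{2\cdot3^gC}\Big)^{1/d}\Big\}.$$

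Then at least half of the restricted volume is served by no codeword. On that part the integrand in (5) exceeds $\delta^2$, so $L_n(q)\ge c\delta^2$. ∎

The proof makes no assumption on the shape of the cells. It also applies to encoders that draw an index at random, independently for each feature, since the random seed can be appended to the feature.

### C. Constructing the Encoder

We now show that no problem is harder than these. At each point, the classes fall into blocks separated by very large likelihood ratios. It suffices to record one scale for each block with at least two classes, and there are at most $\lfloor m/2\rfloor$ such blocks.

**Proposition 2.** *For every problem, every $n$, and every integer $M\ge2$, there is a quantizer with at most $c\max_{1\le g\le \lfloor m/2\rfloor}M^{m-g}\Lambda^g$ codewords and $B_n(q)\le cM^{-2}$.*

The codeword of $x$ records the following data.

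1. *Order and coarse gaps.* Record the permutation that sorts $r_1(x),\dots,r_m(x)$, resolving ties by label. Relabel so that $r_1\ge\dots\ge r_m$. Call $i<m$ a *break* if $r_{i+1}\le M^{-2}r_i$, and record the breaks. They divide the classes into consecutive *blocks*. For every other $i<m$, put $\gamma_i=\log(r_i/r_{i+1})\in[0,2\log M)$ and record $s_i=\lfloor\gamma_i\rfloor$.

2. *One scale per block.* Put $H_i=\min_{a\le i<b}h_{ab}$, which depends only on the permutation. For a block $G$ with at least two classes, let $\hat r_G=\max_{a\in G}r_a$ and
$$R_G=\max\Big\{\hat r_G,\ \max_{i,\,i+1\in G}\frac{r_i-r_{i+1}}{H_i}\Big\}.$$
Record $\lceil\log(R_G/\hat r_G)\rceil$. Since $H_i\ge n^{-1/2}$, we have $1\le R_G/\hat r_G\le\sqrt n$, so this integer has at most $2\Lambda$ values.

3. *Fine gaps.* Consider each $i$ that is not a break. If $s_i\ge1$, divide $[s_i,s_i+1)$ into $\lceil Me^{-s_i/2}\rceil$ equal intervals. If $s_i=0$, let $A_i\le1$ be the supremum of $\gamma_i$ over all points sharing the data of steps 1 and 2, and divide $[0,A_i]$ into $M$ equal intervals. Record the interval that contains $\gamma_i$.

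To count codewords, fix the permutation and the breaks, and suppose there are $g$ blocks. At most $\min(g,m-g)$ of them contain two or more classes. Each of the $m-g$ indices that are not breaks contributes at most $\sum_{s\ge0}2Me^{-s/2}<6M$ choices in steps 1 and 3 together. The number of codewords is thus at most

$$m!\,2^{m-1}\max_{1\le g\le m}(6M)^{m-g}(2\Lambda)^{\min(g,m-g)}.$$

Terms with $g>m/2$ are bounded by the term with $g=\lfloor m/2\rfloor$, so the count is as claimed. Appendix B proves the bound on $B_n(q)$.

Since $B_{n'}(q)\le B_n(q)$ for $n'\le n$, the same quantizer works for all smaller bags.

## IV. Evaluation of the Single-Feature Objective

This section compares minimizers of $L_1$ with the benchmark of Theorem 1. Section IV-A gives a lower bound on a smooth problem, and Section IV-B shows that its exponent in $n$ is exact.

### A. An Example Where Supervision Hurts

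**Theorem 2.** *Let $m\ge3$ and $n\ge1$. There is a problem with $X$ uniform on $[-1,1]^{m-1}$ and $P_x$ affine in $x$ such that the following hold for every $C$.*

*(i) Let $A\ge1$. Suppose $q$ has $C$ codewords and $L_1(q)$ is at most $A$ times the infimum of $L_1$ over nearest-neighbor quantizers with at most $C$ codevectors. Then*

$$L_n(q)\ge c_{m,A}\min\Big\{1,\Big(\frac{n^{(m-2)/2}}C\Big)^{2/(m-1)}\Big\},$$

*where $c_{m,A}>0$ depends only on $m$ and $A$.*

*(ii) A nearest-neighbor quantizer with $C$ codevectors that minimizes mean squared distortion has $L_n(q)\le c\,C^{-2/(m-1)}$.*

For $C\ge n^{(m-2)/2}$, the supervised codebook therefore has a bag loss at least of order $n^{(m-2)/(m-1)}$ times that of the optimal k-means codebook.

*Proof.* Write $x=(v_1,\dots,v_{m-2},u)$, $\tau=n^{-1/2}$ and $f(v)=1-\frac1{2m}\sum_yv_y$. With $\nu$ the uniform distribution, set

$$p_y=1+\frac{v_y}m\quad(y\le m-2),\qquad p_{m-1}=f(v)+\frac{\tau u}m,\qquad p_m=f(v)-\frac{\tau u}m .$$

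These densities lie in $[\frac12,\frac32]$ and sum to $m$. Hence $X=(V,U)$ is uniform and $P_x(y)=p_y(x)/m$.

(i) The posteriors lie in a fixed compact subset of the interior of the simplex. There, relative entropy is comparable to squared Euclidean distance. Thus

$$L_1(q)\asymp\mathbb E\|V-\mathbb E[V|K]\|^2+\tau^2\,\mathbb E\big(U-\mathbb E[U|K]\big)^2. \tag{6}$$

For $\delta\le1$, take a grid with $\lceil1/\delta\rceil$ intervals on each $v$-axis and $\lceil\tau/\delta\rceil$ on the $u$-axis. It is the Voronoi partition of its cell centers. It has at most $2^{m-1}\delta^{-(m-2)}\max(1,\tau/\delta)$ cells, and its loss is at most $c\delta^2$. Put

$$\delta_0=\max\{C^{-1/(m-2)},(\tau/C)^{1/(m-1)}\}.$$

Using $\delta=2^{m-1}\delta_0$, or a single cell if this exceeds 1, shows that the infimum in (i) is at most $c\delta_0^2$. By (6), our quantizer satisfies

$$\sigma^2:=\mathbb E\|V-\mathbb E[V|K]\|^2\le cA\delta_0^2 .$$

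Let $Z=U/f(V)$ and $\omega^2=\mathbb E(Z-\mathbb E[Z|K])^2$. By Markov's inequality, with probability at least $\frac12$ the pair $(V,Z)$ lies in one of $C$ fixed boxes of volume $(4\sigma)^{m-2}\cdot4\omega$. The density of $(V,Z)$ is at most $c$, so $C\sigma^{m-2}\omega\ge c$. Therefore

$$\omega\ge\frac{c_{m,A}}{C\delta_0^{m-2}}=c_{m,A}\min\Big\{1,\Big(\frac{\tau^{-(m-2)}}C\Big)^{1/(m-1)}\Big\}.$$

For the last two classes, $\eta=\frac12+\tau Z/(2m)$ and $p_{m-1}+p_m\ge1$. So (2) gives $J_{m-1,m}(q)\ge c\tau^2\omega^2$. Also $1-\rho_{m-1,m}\le\tau^2/m^2\le1/(9n)$. Lemma 2 now yields $L_n(q)\ge c\omega^2$, which proves (i).

(ii) For every pair, $\log(r_a/r_b)$ is bounded by $c$ and is Lipschitz on the cube with constant $ch_{ab}$. For the last two classes, this function is $\operatorname{artanh}(\tau u/(mf(v)))$, whose argument has absolute value at most $2/5$, and $\tau\le h_{ab}$. For any other pair, the Lipschitz constant is at most $c$, and $h_{ab}\ge c$ because $p_a-p_b$ has a coefficient of magnitude at least $1/m$.

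The optimal codevectors lie in the cube. In (3), let $\lambda_k$ be the value of $\log(r_a/r_b)$ at the $k$th codevector. Then $B_n(q)$ is at most $c$ times the mean squared distortion. Comparison with a cubic grid bounds that distortion by $cC^{-2/(m-1)}$. Lemma 1 completes the proof. ∎

### B. The Exponent Is Exact

**Theorem 3.** *For $m\ge3$, $A\ge1$ and $\varepsilon>0$, there is a constant $c_{m,A,\varepsilon}$ with the following property. For any problem and any $C\ge c_{m,A,\varepsilon}\,n^{(m-2)/2}$, every quantizer that minimizes $L_1$ to within a factor $A$ among all quantizers with $C$ codewords satisfies $L_n(q)\le\varepsilon$.*

The proof is in Appendix C. Theorem 2(i) also applies to these minimizers, since removing the nearest-neighbor constraint can only lower the infimum. Hence, for fixed small $\varepsilon$, minimizing $L_1$ over all quantizers guarantees bag loss $\varepsilon$ at codebook sizes of order $n^{(m-2)/2}$, and at no smaller order.

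## V. Bonus Application: A Bregman Objective for Bags

It is observed in [10, Section VI] that relative entropy can be replaced by another Bregman divergence. Our bounds suggest a specific choice. Define the concave function

$$\Phi_n(\pi)=m\sum_{a<b}\frac{\sqrt{\pi(a)\pi(b)}}{h_{ab}^2}.$$

Since $\mathbb E\sqrt{P_X(a)P_X(b)}=\rho_{ab}/m$, and likewise after quantization,

$$B_n(q)=\mathbb E\,\Phi_n(\pi_K)-\mathbb E\,\Phi_n(P_X).$$

Thus $B_n$ is the Bregman information loss generated by $-\Phi_n$. It involves only single features, and its centroids are still averages of posteriors [1]. Proposition 2 and Lemma 1 give the following consequence.

**Corollary 1.** *Let $m\ge2$, $A\ge1$ and $0<\varepsilon\le\varepsilon_0$. Suppose $C$ is at least a sufficiently large constant, depending on $m$ and $A$, times the right-hand side of (4). Then, for every problem, a quantizer that minimizes $B_n$ to within a factor $A$ among all quantizers with $C$ codewords satisfies $L_n(q)\le\varepsilon$.*

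It matters that the weights $h_{ab}^{-2}$ adapt to the problem. The proof of Theorem 2(i) uses the objective only through (6). It therefore applies to any fixed Bregman divergence whose generator has a continuous, positive definite Hessian in the interior of the simplex, with a constant that also depends on the generator.

## VI. Discussion

For a fixed number of equiprobable classes and conditionally i.i.d. features, we have determined the worst-case codebook size needed for approximate sufficiency of a bag. At a fixed small loss and with $m\ge3$, the single-feature objective can be improved from $n^{(m-2)/2}$ codewords to $(\log n)^{\lfloor m/2\rfloor}$. No quantizer improves on the latter order.

These are worst-case statements about true distributions, and they do not contradict the gains on image data reported in [10]. The lower bounds apply to nearest-neighbor encoders and to any model of bags that includes the conditionally i.i.d. case. Proposition 2, Theorem 3 and Corollary 1 allow arbitrary cells. How much the nearest-neighbor constraint adds depends on how the posteriors vary over the feature space.

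Several questions remain. We have not optimized the dependence on $m$, and Theorem 1 does not cover losses above $\varepsilon_0$, where the power of $\log n$ may be smaller. It would also be useful to know how many training features are needed to estimate the weights in (1) and learn a near-minimizer of $B_n$.

## Appendix A
## Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $H$ be the entropy and $\Phi(\pi)=\sum_{a<b}\sqrt{\pi(a)\pi(b)}$. At an interior point of the simplex, take a direction $v$ with $\sum_av_a=0$ and put $z_a=v_a/\pi(a)$. The second derivatives in this direction are

$$H''=-\sum_{a<b}\pi(a)\pi(b)(z_a-z_b)^2,\qquad \Phi''=-\tfrac14\sum_{a<b}\sqrt{\pi(a)\pi(b)}\,(z_a-z_b)^2 .$$

Since $\sqrt{\pi(a)\pi(b)}\le\frac12$, the function $2\Phi-H$ is concave. By continuity this holds on the closed simplex.

The posterior given $K^n$ is the conditional expectation of the posterior given $X^n$. Jensen's inequality therefore bounds $L_n(q)=H(Y|K^n)-H(Y|X^n)$ by twice the corresponding difference of expected values of $\Phi$. These expected values are $\frac1m\sum_{a<b}\rho_{ab}(q)^n$ and $\frac1m\sum_{a<b}\rho_{ab}^n$. This proves the first inequality.

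For the second, fix a pair and drop its subscripts. Put $\delta=(\rho(q)-\rho)/h^2$ and $u=n(1-\rho)$. It suffices to show $\rho(q)^n-\rho^n\le3\delta$. This is clear if $\delta\ge\frac12$. Otherwise, use

$$\rho(q)^n-\rho^n\le n(\rho(q)-\rho)\rho(q)^{n-1}=\delta(u+1)\rho(q)^{n-1}.$$

If $u\le1$, this is at most $2\delta$. If $u>1$, then $n\ge2$ and $1-\rho(q)\ge(u-1)/(2n)$. The bound is then at most $\delta(u+1)e^{-(u-1)/4}<3\delta$. ∎

*Proof of Lemma 2.* Let $F(w)$ be the value of $I(X;Y|K)$ for one feature when the prior is $w$. Then

$$F(w)=\min_{(T_k)}\sum_yw(y)\sum_kQ_y(\mathcal R_k)\,D\big(Q_y(\cdot\mid\mathcal R_k)\,\|\,T_k\big),$$

where the $T_k$ range over probability distributions. Hence $F$ is nonnegative and concave.

Let $w_i$ be the posterior of $Y$ given $X_1,\dots,X_{i-1},K_{i+1},\dots,K_n$. The chain rule and conditional independence give

$$L_n(q)=\sum_{i=1}^nI(X_i;Y\mid K^n,X_1,\dots,X_{i-1})=\sum_{i=1}^n\mathbb E\,F(w_i). \tag{7}$$

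As $\mathbb E\,w_i$ is uniform, concavity yields $L_n(q)\le nL_1(q)$.

Next let $E$ be the indicator of $Y\in\{a,b\}$. It is a function of $Y$, so $I(X^n;Y|K^n)\ge I(X^n;Y|K^n,E)$. Thus $L_n(q)$ is at least $2/m$ times the bag loss of the two-class problem $(Q_a,Q_b)$. For $n=1$ this is the claim $L_1(q)\ge\frac2mJ_{ab}(q)$.

In the two-class problem, concavity and nonnegativity give $F(w)\ge2\min\{w(a),w(b)\}J_{ab}(q)$. The expectation of $\min\{w_i(a),w_i(b)\}$ is a Bayes error based on a function of $X^n$. It is therefore at least

$$\tfrac12\int\min\{p_a^{\otimes n},p_b^{\otimes n}\}\ge\tfrac14\rho_{ab}^{2n},$$

where the last step is the Cauchy–Schwarz inequality. By (7), the two-class bag loss is at least $\frac n2\rho_{ab}^{2n}J_{ab}(q)$. Multiplying by $2/m$ finishes the proof. ∎

## Appendix B
## Distortion of the Encoder in Proposition 2

Define

$$W=\sum_yr_y^2+\sum_{a<b}\frac{(r_a-r_b)^2}{h_{ab}^2}.$$

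Since $\int(r_a-r_b)^2d\nu=2(1-\rho_{ab})$, we have $\int W\,d\nu\le m^2$. For each pair we will choose the numbers $\lambda_k$ in (3) so that, at every point,

$$\psi_{ab}\le cM^{-2}h_{ab}^2W. \tag{8}$$

Integrating (8) and summing over pairs gives $B_n(q)\le cM^{-2}$.

Fix a cell and use its sorted labels. If $a\le i<b$, then $r_i-r_{i+1}\le r_a-r_b\le h_{ab}\sqrt W$. Minimizing over $a$ and $b$ gives $r_i-r_{i+1}\le H_i\sqrt W$. In particular, $R_G\le\sqrt W$.

*Classes $a<b$ in different blocks.* Here $r_b\le M^{-2}r_a$ throughout the cell. With $\lambda_k=2\log M$,

$$\psi_{ab}\le M^{-2}r_a^2\le2M^{-2}(r_a-r_b)^2,$$

which implies (8).

*Classes $a<b$ in the same block $G$.* Let $\ell_i$ be the length of the interval recorded for $\gamma_i$. By construction, $\ell_i\le\min\{1,e^{\gamma_i/2}/M\}$, so

$$\sqrt{r_{i+1}}\,\ell_i\le\sqrt{r_i}/M. \tag{9}$$

We claim also that

$$\sqrt{r_ir_{i+1}}\,\ell_i\le cH_i\sqrt W/M. \tag{10}$$

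If $s_i\ge1$, then $r_i\le2(r_i-r_{i+1})$, and (10) follows from (9). If $s_i=0$, then

$$\gamma_i\le\frac{r_i-r_{i+1}}{r_{i+1}}\le\frac{eH_iR_G}{r_i}.$$

Steps 1 and 2 determine $R_G/r_i=(R_G/\hat r_G)(\hat r_G/r_i)$ to within a factor $e^m$. Taking the supremum over points that share those data gives $A_i\le e^{m+1}H_iR_G/r_i$ at every point of the cell. Since $\ell_i=A_i/M$, (10) follows.

Let $\lambda_k$ be the value of $\log(r_a/r_b)=\sum_{a\le i<b}\gamma_i$ at any fixed point of the cell. Throughout the cell,

$$|\log(r_a/r_b)-\lambda_k|\le\sum_{a\le i<b}\ell_i\le m .$$

Hence $\psi_{ab}\le c\sum_{a\le i<b}r_ar_b\,\ell_i^2$. We bound each term, using $r_b\le r_{i+1}$.

- If $r_a\le2r_i$, then (10) and $H_i\le h_{ab}$ give $r_ar_b\ell_i^2\le cM^{-2}h_{ab}^2W$.
- If $r_a>2r_i$, then (9) gives $r_ar_b\ell_i^2\le M^{-2}r_a^2\le4M^{-2}(r_a-r_b)^2\le4M^{-2}h_{ab}^2W$.

This proves (8), and with it Proposition 2. ∎

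## Appendix C
## Proof of Theorem 3

Let $h=\min_{a<b}h_{ab}$, so that $n^{-1/2}\le h\le\sqrt2$. Relabel the classes so that the minimum is attained by the pair $(1,2)$.

*A quantizer with small single-feature loss.* We first show that, for $0<\delta\le1$, some quantizer with at most $ch^{-(m-2)}\delta^{-(m-1)}$ codewords has $L_1\le c\delta^2h^2$.

Put $s_y=r_y/\max_br_b$ and $d\nu'=\max_br_b^2\,d\nu$, ignoring points where all densities vanish. The measure $\nu'$ has mass at most $m$, and $\int(s_1-s_2)^2d\nu'\le2h^2$. Let $j=j(x)$ be the least nonnegative integer with $|s_1-s_2|\le2^jh$. Markov's inequality gives $\nu'\{j(x)=j\}\le c4^{-j}$.

Set $\xi_j=\delta h2^{3j/4}$. For every $j$ that occurs, $\xi_j\le\min\{2,2^jh\}$. Round each $s_y$ up to the multiple $s_y'$ of $\xi_j$ that lies in $(s_y,s_y+\xi_j]$. The codeword is $(j,s')$.

One coordinate of $s$ equals 1, and $s_1,s_2$ are within $2^jh$ of each other. So at most $c2^jh\,\xi_j^{-(m-1)}$ codewords have a given $j$. Their total number is at most

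$$c\,h^{-(m-2)}\delta^{-(m-1)}\sum_{j\ge0}2^{\,j(1-3(m-1)/4)},$$

and the series converges because $m\ge3$.

For a probability vector $P$ and a positive vector $T$, the inequality $\log t\le t-1$ gives

$$D\Big(P\,\Big\|\,\frac T{\sum_yT_y}\Big)\le\sum_y\frac{(P(y)-T_y)^2}{T_y}.$$

Apply this to $P_x(y)=s_y^2/\|s\|^2$ and $T_y=(s'_y)^2/\|s\|^2$. The normalized $T$ depends only on the codeword, and the right-hand side is at most $4m\xi_j^2/\|s\|^2$. The law of $X$ is $\frac1m\|s\|^2\,d\nu'$, and the cell posteriors minimize the expected divergence. Therefore

$$L_1\le4\sum_j\xi_j^2\,\nu'\{j(x)=j\}\le c\delta^2h^2 .$$

*From one feature to the bag.* Suppose $C\ge c\,n^{(m-2)/2}\delta^{-(m-1)}$ with $c$ large enough. Then the quantizer $q$ of the theorem satisfies $L_1(q)\le cA\delta^2h^2$. Choose $\theta\ge2$ with $me^{-\theta/8}\le\varepsilon$.

If $nh^2\le\theta$, Lemma 2 gives $L_n(q)\le cA\delta^2\theta$. This is at most $\varepsilon$ when $\delta$ is small enough in terms of $m$, $A$ and $\varepsilon$.

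If $nh^2>\theta$, then $1-\rho_{ab}\ge h^2/2$ for every pair. In any two-class problem with Bhattacharyya coefficient $\rho$, the information $I$ in one feature satisfies

$$\tfrac12(1-\rho)\le I\le1-\rho .$$

These bounds are (2) and Lemma 1 for the quantizer with one cell. Apply the lower bound to the pair $(a,b)$ before quantization and the upper bound after it. With Lemma 2, this gives

$$1-\rho_{ab}(q)\ge\tfrac12(1-\rho_{ab})-J_{ab}(q)\ge\frac{h^2}4-\frac m2L_1(q)\ge\frac{h^2}8,$$

provided $\delta$ is small enough in terms of $m$ and $A$. Lemma 1 then yields $L_n(q)\le me^{-nh^2/8}\le\varepsilon$. ∎
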